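# Elementary Proofs for Transfer Learning in Infinite Width Linear and Smooth Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauditi, Bordelon and Pehlevan used dynamical mean field theory to compute how much pretraining helps an infinitely wide linear network, for noiseless linear tasks on isotropic Gaussian inputs. We give elementary proofs of their formulas. The test loss of a readout retrained from zero follows from one linear identity and the law of large numbers, with no path integral and no random matrix resolvent. With infinite source data, a positivity argument shows at every depth that the learned kernel has a rank-one spike that grows strictly with feature learning strength. For two layers and finite source data, a conservation law gives the kernel exactly. This determines constants that were left open, corrects the normalization of the noise vector, and rules out asymptotic negative transfer in this model at fixed feature learning strength. We also prove the two-stage mean field equations for two-layer networks whose activation has a bounded Lipschitz derivative and whose loss is nonnegative with a Lipschitz derivative.

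## 1 Introduction

Pretraining changes the features of a network, and a theory of transfer has to say what that change is worth on a new task. Lauditi, Bordelon and Pehlevan (2025), whom we call LBP, answer this question for infinitely wide networks. Their central quantitative theorem is their Result 2. It says that data-rich pretraining adds a rank-one spike to every kernel of a deep linear network, and that the spike lowers the downstream loss by an explicit amount. Their Results 3 and 4 treat finite source data and ultra-rich pretraining. Their Result 1 gives the mean field dynamics of a nonlinear two-layer network.

LBP derive the losses by dynamical mean field theory (DMFT), passing through a path integral, a saddle point, response functions and a zero-frequency limit. They quote the data-rich kernel from earlier work and adopt the finite-data kernel as an ansatz. We prove all four results directly, with the qualifications listed below, and keep their numbering.

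Our contributions are as follows.

- We compute the fine-tuning loss for every well-conditioned kernel that differs from the identity by bounded rank (Lemma 1). This short argument replaces the DMFT calculations behind Results 2 and 3.
- We prove the kernel statement of Result 2 at every depth, including strict monotonicity and the passage to infinite width and time.
- We find the two-layer linear kernel exactly for any source sample. Results 3 and 4 follow, with two corrections to Result 3 that Section 3 explains.
- We prove Result 1 by a classical coupling argument. LBP state no regularity assumptions for it. Ours cover linear, tanh, softplus and GELU activations, but not ReLU.

### 1.1 Related Works

**Regression with a Fixed Kernel.** Atanasov et al. (2022) studied transfer with a spiked linear kernel through a general learning curve formula from statistical physics. Rigorous risk formulas for anisotropic or weighted interpolation appear in Hastie et al. (2022), Wu and Xu (2020) and Amari et al. (2021). They are much more general than Lemma 1 and rest on random matrix theory. Closest in method are Tahir et al. (2025). They treat the unspiked baseline by random projections, and they analyze the rank-one probe of Result 4 for infinite source data. Our observation is that the same isotropic projection also solves the spiked problem.

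**Two-Layer Linear Networks.** Bordelon and Pehlevan (2022) obtained the spike for whitened data from a scalar conservation law. Kunin et al. (2024) use conserved quantities to express the tangent kernel through the predictor. The Gram matrix equation and signature symmetry in our proof of Result 3 appear in Zhang and Peyré (2026). They prove exponential convergence and note that the hidden blocks can sometimes be eliminated. We apply this structure to the finite-data kernel of LBP.

**Deep Linear Networks at Infinite Width.** Chizat et al. (2022) represent the limit by a deterministic network with zero-one initial weights and prove its minimum-norm bias. They work with two hidden layers and outline the deeper case. Our forest in Appendix A is a version of their construction and of the Fock space model of Voiculescu (1991). We derive it by Gaussian conditioning (Bolthausen, 2014; Yang and Hu, 2021). What we add is the use of positivity to prove monotonicity in feature learning strength. Bhandarkar and Hanin (2026) compute the spike at every depth after one gradient step.

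**Mean Field Limits.** Our proof of Result 1 adapts the coupling method of Dobrushin (1979) and Sznitman (1991), which Mei et al. (2018) applied to neural networks. We claim no new idea there.

## 2 Model and Transfer Learning Results

The network has $L$ hidden layers of width $N$:

$$
f(x)=\frac1N w^L\cdot\phi(h^L),\qquad h^{\ell+1}=\frac{W^\ell\phi(h^\ell)}{\sqrt N},\qquad h^1=\frac{W^0x}{\sqrt D}.
$$

All weights start as independent standard Gaussians. The source task $\mathcal T_1$ has $P_1$ samples and the target task $\mathcal T_2$ has $P_2$. On task $i$ the prediction is $f_i=f/\gamma_i$ with $\gamma_i>0$, and gradient flow runs at rate $N\gamma_i^2$. Limits of random quantities are in probability unless stated otherwise.

### 2.1 Two Stages of Training in Two-Layer Networks

Let $L=1$ and fix both datasets. Train on $\mathcal T_1$ during $[0,t_1]$ and on $\mathcal T_2$ during $[t_1,t_2]$. The loss is $\sum_{\mu\in\mathcal T_i}\Lambda(f_i(x_\mu),y_\mu)$, and the weight decay is $\lambda\ge0$.

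**Result 1 (Neurons decouple through both stages).** *Suppose that $\phi'$ is bounded and Lipschitz, that $\Lambda\ge0$, and that $\partial_f\Lambda$ is Lipschitz in $f$. Put $K_x(x,x')=x\cdot x'/D$. Start from independent $h\sim\mathcal{GP}(0,K_x)$ and $z\sim\mathcal N(0,1)$, and in stage $i$ let*

$$
\begin{aligned}
\dot h(x)&=\gamma_i\sum_{\mu\in\mathcal T_i}\Delta_\mu\, z\,\phi'(h(x_\mu))K_x(x,x_\mu)-\lambda h(x),\\
\dot z&=\gamma_i\sum_{\mu\in\mathcal T_i}\Delta_\mu\,\phi(h(x_\mu))-\lambda z,
\end{aligned}\tag{1}
$$

*where $\Delta_\mu=-\partial_f\Lambda(f_i(x_\mu),y_\mu)$ and $f_i(x)=\gamma_i^{-1}\mathbb E[z\phi(h(x))]$. This system has a unique solution with bounded $\Delta$. As $N\to\infty$, the prediction of the network at any fixed input converges to $f_i$ almost surely, uniformly over stage $i$.*

The equations displayed by LBP are the integral form of (1) with $\lambda=0$. The proof is in Appendix B and is not used elsewhere.

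### 2.2 Fine-Tuning in Linear Networks

Now let $\phi(h)=h$ and use the mean squared loss. Inputs are independent $\mathcal N(0,I_D)$ vectors. Source labels are $s\cdot x$ and target labels are $b\cdot x$, where $s=\beta_s/\sqrt D$ and $b=\beta_t/\sqrt D$ are unit vectors. The vector $s$ is deterministic and $b$ is independent of the target inputs. Write $\alpha_s=s\cdot b$ and $\gamma=\sqrt D\,\gamma_1$, which is the $\tilde\gamma_1$ of LBP. The *proportional limit* is $D\to\infty$ with $\min(P_i/D,1)\to\nu_i\in(0,1]$.

**Pretraining.** Set $A_\ell=W^\ell/\sqrt N$ for $\ell<L$ and $A_L=(w^L)^\top/\sqrt N$. Define

$$
H_\ell=A_{\ell-1}\cdots A_0,\qquad k_\ell=(A_L\cdots A_\ell)^\top,\qquad m=k_0,\qquad M^\ell=H_\ell^\top H_\ell,
$$

with $H_0=I$ and $k_{L+1}=1$. Then $f_1(x)=m\cdot x/\gamma$, and the feature kernel of layer $\ell$ is $x^\top M^\ell x'/D$. We also call $M^\ell$ the kernel.

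Let $\Sigma=P_1^{-1}\sum_{\mathcal T_1}x_\mu x_\mu^\top$. After a constant change of time, pretraining is gradient flow on $\mathcal E=\frac12(\gamma s-m)^\top\Sigma(\gamma s-m)$:

$$
\dot A_\ell=k_{\ell+1}(H_\ell r)^\top,\qquad r=\Sigma(\gamma s-m).\tag{2}
$$

On tuples $A=(A_0,\dots,A_L)$ we use the Frobenius norm. Since $\dot{\mathcal E}=-\|\dot A\|^2$, the Cauchy–Schwarz inequality gives

$$
\|A(t)-A(0)\|^2\le t\,\mathcal E(0).\tag{3}
$$

In particular the flow exists for all time.

**Fine-tuning.** As in LBP, we freeze features $Hx$ with kernel $M=H^\top H$ and train a readout $w$ from zero by gradient flow on $\mathcal T_2$. The test loss at convergence is $\mathcal L=|b-H^\top w|^2$.

**Result 2 (Unlimited source data helps at every depth).** *Fix $L\ge1$. For each $1\le\ell\le L$ there is a positive, strictly increasing function $\chi^\ell$ of $\gamma>0$, independent of $D$, such that at fixed $D$*

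$$
M^\ell(t)\longrightarrow I+\chi^\ell ss^\top\qquad(N,P_1,t\to\infty).\tag{4}
$$

*The limits may be taken jointly, or with $N$ first and the other two in either order. For $L=1$ we have $\chi^1=\sqrt{1+\gamma^2}-1$.*

*Fine-tune with this kernel and write $\chi=\chi^\ell$ and $\alpha=\alpha_s$. In the proportional limit,*

$$
\mathcal L=(1-\nu_2)\left[1-\frac{2\chi\alpha^2\nu_2}{1+\chi\nu_2}+\frac{\chi^2\alpha^2\nu_2^2}{(1+\chi\nu_2)^2}\right]+o(1).\tag{5}
$$

*The leading term is at most the loss $1-\nu_2$ obtained without pretraining. It is strictly smaller when $\alpha\ne0$ and $\nu_2<1$.*

The loss formula is a special case of the following lemma.

**Lemma 1.** *Let $M=I+C$ be positive definite, with $(M,b)$ independent of the target inputs. Suppose that the rank of $C$ and the operator norms of $M$ and $M^{-1}$ stay bounded. Then in the proportional limit*

$$
\mathcal L=(1-\nu_2)\,\big|(I+\nu_2C)^{-1}b\big|^2+o(1).\tag{6}
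$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span $V$ of the target inputs. Gradient flow from zero converges to the interpolating readout in the span of the training features. Thus $w=Hp$ for some $p\in V$, and the error $v=b-Mp$ is orthogonal to $V$. Put $z=p+v$. Then $p=\Pi z$, so

$$
b=z+C\Pi z,\qquad \mathcal L=|z|^2-z^\top\Pi z.\tag{7}
$$

The first identity puts $z$ in $E=\operatorname{span}(b)+\operatorname{range}(C)$. This space has bounded dimension and is independent of $\Pi$.

For a unit vector $u$ independent of $\Pi$, rotation invariance and the law of large numbers give

$$
u^\top\Pi u\ \overset{d}{=}\ \frac{\xi_1^2+\dots+\xi_{\min(P_2,D)}^2}{\xi_1^2+\dots+\xi_D^2}\longrightarrow\nu_2,\tag{8}
$$

where the $\xi_j$ are independent standard Gaussians. By polarization, the compression of $\Pi$ to $E$ is $\nu_2I+o(1)$. Only this compression enters (7). The matrix $I+\nu_2C=(1-\nu_2)I+\nu_2M$ has a bounded inverse. Hence $z=(I+\nu_2C)^{-1}b+o(1)$ and $\mathcal L=(1-\nu_2)|z|^2+o(1)$. ∎

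*Proof of Result 2.* Take $C=\chi uu^\top$ with $|u|=1$, and put $\alpha=u\cdot b$. Then (7) and (8) give

$$
z=b-\frac{u^\top\Pi b}{\chi^{-1}+u^\top\Pi u}\,u=b-\frac{\chi\nu_2\alpha}{1+\chi\nu_2}\,u+o(1).
$$

Expanding $(1-\nu_2)|z|^2$ with $u=s$ gives (5). The error is uniform in $\chi>0$, so either $\gamma$ or $\gamma_1$ may be held fixed as $D$ grows. The bracket in (5) equals

$$
1-\alpha^2\left[1-(1+\chi\nu_2)^{-2}\right],\tag{9}
$$

which proves the comparison with the baseline $C=0$.

For two layers, the kernel and the value of $\chi^1$ are the case $P_1\ge D$ of Result 3. Appendix A proves (4) and monotonicity at every depth. ∎

For finite source data, let $\Pi_1$ project onto the span of the source inputs, and write

$$
\rho=|\Pi_1s|^2,\qquad u=\frac{\Pi_1s}{\sqrt\rho}=\sqrt\rho\,s+\sqrt{1-\rho}\,g,\qquad \alpha_g=g\cdot b.
$$

Here $g$ is a unit vector orthogonal to $s$. It is uniformly distributed, by invariance under rotations that fix $s$. (If $\rho=1$, choose it uniformly.) Thus $\sqrt D\,g$ is a standard Gaussian vector in $s^\perp$ times a scalar tending to one. The argument for (8) gives $\rho\to\nu_1$.

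**Result 3 (Finite source data tilts and weakens the spike).** *Let $L=1$ and fix $\gamma>0$. As $N\to\infty$ and then $t\to\infty$, the kernel tends to*

$$
M=I+\chi uu^\top,\qquad \chi=\sqrt{1+\gamma^2\rho}-1.\tag{10}
$$

*Equivalently,*

$$
M=I+c_1(gs^\top+sg^\top)+c_2ss^\top+c_3gg^\top,\tag{11}
$$

*with $(c_1,c_2,c_3)=\chi\,\big(\sqrt{\rho(1-\rho)},\ \rho,\ 1-\rho\big)$. In the proportional limit these coefficients become deterministic, with $\nu_1$ in place of $\rho$. The loss is then (5) with*

$$
\alpha=\sqrt{\nu_1}\,\alpha_s+\sqrt{1-\nu_1}\,\alpha_g.
$$

*For these limiting coefficients, or any constants that make (11) positive definite, the loss at $\alpha_s=1$, $\alpha_g=0$ tends to*

$$
(1-\nu_2)\,\frac{(1+c_3\nu_2)^2+c_1^2\nu_2^2}{\big((1+c_2\nu_2)(1+c_3\nu_2)-c_1^2\nu_2^2\big)^2}.\tag{12}
$$

*Proof.* Put $Z=[A_0\ \ A_1^\top]$ and

$$
G=Z^\top Z=\begin{pmatrix}M&m\\m^\top&q\end{pmatrix},\qquad S=\begin{pmatrix}0&r\\r^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-1\end{pmatrix}.
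$$

Equation (2) reads $\dot Z=ZS$, so $\dot G=SG+GS$. This is a closed polynomial equation that does not involve $N$. Since $G(0)\to I$, the infinite width limit is its solution started from $I$. That solution is global by (3), applied with $Z(0)=I$.

Because $SJ+JS=0$, both $GJG$ and $J$ solve the linear equation $\dot Y=SY+YS$ with $Y(0)=J$. Hence $GJG=J$. Its diagonal blocks say that $M^2=I+mm^\top$ and $q^2=1+|m|^2$. Taking positive square roots gives

$$
M=I+\frac{mm^\top}{1+q},\qquad \dot m=(M+qI)r=(1+q)r+\frac{m\cdot r}{1+q}\,m.\tag{13}
$$

Since $r=\Pi_1r$, the vector $(I-\Pi_1)m$ solves a homogeneous linear equation from zero, so it vanishes. Moreover $\dot{\mathcal E}=-r\cdot\dot m\le-|r|^2\le-2\sigma\mathcal E$, where $\sigma$ is the least positive eigenvalue of $\Sigma$. Therefore $m\to\gamma\Pi_1s$, and (13) gives (10).

The rank-one calculation in the proof of Result 2 now gives the loss. For (12), apply Lemma 1 in the orthonormal basis $(s,g)$, where

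$$
(I+\nu_2C)^{-1}s=\frac{(1+c_3\nu_2)\,s-c_1\nu_2\,g}{(1+c_2\nu_2)(1+c_3\nu_2)-c_1^2\nu_2^2}.\qquad∎
$$

**Result 4 (Infinitely rich pretraining leaves one feature).** *In Result 3, let $\gamma\to\infty$ before fine-tuning. Then $M/\chi\to uu^\top$, which is proportional to $vv^\top$ for*

$$
v=\rho s+\sqrt{\rho(1-\rho)}\,g.
$$

*With this kernel the target can be represented exactly if and only if $b\in\operatorname{span}(v)$. In the proportional limit,*

$$
\mathcal L=1-\big(\sqrt{\nu_1}\,\alpha_s+\sqrt{1-\nu_1}\,\alpha_g\big)^2+o(1).
$$

*Proof.* The kernel limit follows from (10). The available predictors are the functions $a\,u\cdot x$ with $a\in\mathbb R$, which gives the criterion for exact representation. Gradient flow converges to the least squares coefficient

$$
a=\frac{\sum_{\mathcal T_2}(u\cdot x_\mu)(b\cdot x_\mu)}{\sum_{\mathcal T_2}(u\cdot x_\mu)^2}=u\cdot b+o(1),
$$

by the law of large numbers. Hence $\mathcal L=|b-au|^2=1-(u\cdot b)^2+o(1)$. ∎

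## 3 Phenomenology of the Linear Model

**Finite data on $\mathcal T_1$.** LBP observe that (12) can exceed the baseline. This is true for free coefficients, for example when $c_2=c_3=0$, $0<c_1<1$ and $\nu_2<1$. They conclude that sampling noise can cause negative transfer, and in this model that conclusion needs correcting. Pretraining always produces the single positive spike (10), so by (9) the limiting loss never exceeds $1-\nu_2$.

Limited data does reduce the gain. If $b$ is independent of the source inputs, then $\alpha_g\to0$. The squared alignment falls from $\alpha_s^2$ to $\nu_1\alpha_s^2$, and $\chi$ falls as well. These statements do not bear on the nonlinear experiments of LBP.

**Size of the noise vector.** The statement of LBP's Result 3 takes the covariance of the noise vector to be proportional to the final training loss. That loss is zero, while the noise terms in (11) persist for $\nu_1<1$. We have therefore used the normalization $|\sqrt D\,g|^2=D$. This is also the normalization in their own calculation of (12).

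**Large $\gamma$ on $\mathcal T_1$.** The harm in Result 4 depends on the order of limits. Fine-tuning to convergence and then sending $\gamma\to\infty$ gives the loss $(1-\nu_2)(1-\alpha^2)$. Passing to the rank-one kernel first gives $1-\alpha^2$, because the directions orthogonal to $u$ can no longer be learned.

## 4 Discussion and Conclusion

The fine-tuning formulas of LBP have one explanation. A random projection, compressed to a fixed low-dimensional space, is nearly a scalar. The kernels that enter these formulas come from a conservation law for two layers and from positivity at greater depth.

Our linear results keep LBP's assumptions of isotropic Gaussian inputs and noiseless labels. Our proof of Result 1 does not cover ReLU, for which the vector field in (1) is discontinuous. We also do not prove their empirical finding that feature learning on a data-poor target task helps.

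## Appendix A. Deep Pretraining with Infinite Data on $\mathcal T_1$

We prove (4) and the monotonicity of $\chi^\ell$. In a suitable basis the infinitely wide network has nonnegative weights, and pretraining only increases them. By rotation invariance we may take $s=e_1$.

We use one standard fact about random matrices. An $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries has operator norm at most $3$ with probability tending to one (Davidson and Szarek, 2001, Theorem II.13).

### A.1 The infinite width network

Build a forest whose vertices belong to layers $1,\dots,L$. There are roots $1,\dots,D$ in layer $1$ and one more root $*$ in layer $L$. Each vertex has one child in each adjacent layer.

Take hidden layer $\ell$ to be the space of square-summable functions on the vertices of that layer, and initialize as follows.

- Column $i$ of $A_0$ is the indicator of root $i$.
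- $A_L^\top$ is the indicator of root $*$.
- For $0<\ell<L$, $A_\ell$ is the adjacency matrix from layer $\ell$ to layer $\ell+1$.

These operators have norm at most $2$. Equation (2) is a polynomial differential equation for $A-A(0)$ in the Hilbert–Schmidt norm. By (3) it has a global solution, which we call the *forest flow*.

**Lemma 2.** *Fix $T$. Let $N\to\infty$ while the source covariance tends to $\Sigma$. Then $m(T)$, $M^\ell(T)$ and $\|A(T)-A(0)\|$ converge to their values under the forest flow with covariance $\Sigma$.*

*Proof.* We first embed the forest up to any fixed depth. That is, we assign vectors $a_v\in\mathbb R^N$ to its vertices, orthonormal within each layer, on which the initial matrices and their transposes act as in the forest, up to $o(1)$.

For the roots, apply Gram–Schmidt within each layer to the columns of $A_0$ and $A_L^\top$. This changes them by $o(1)$. Then visit the vertices in breadth-first order. At a vertex $v$ of layer $\ell$, reveal $A_\ell a_v$ if $\ell<L$, and $A_{\ell-1}^\top a_v$ if $\ell>1$.

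Consider $A_\ell a_v$; the other case is symmetric. For a visited vertex $v'$ of layer $\ell+1$, its component along $a_{v'}$ is $a_v\cdot A_\ell^\top a_{v'}$. By induction this is $1+o(1)$ if $v'$ is the parent of $v$, and $o(1)$ otherwise.

By Gaussian rotation invariance, applied one query at a time, the block of $A_\ell$ orthogonal to all earlier left and right queries keeps its original law given the past. The vector $a_v$ is orthogonal to the earlier right queries. So the rest of $A_\ell a_v$ is a fresh $\mathcal N(0,I/N)$ vector in a subspace of bounded codimension. It has norm $1+o(1)$ and inner product $o(1)$ with every vector chosen so far. Orthonormalize it and assign it to the child of $v$ in layer $\ell+1$. This completes the embedding.

Now take $n$ Euler steps of size $T/n$ in (2). Each step applies the current matrices to vectors and adds an outer product to each matrix. In the forest this involves finitely many vertices. By induction on the steps, the vectors and increments at width $N$ equal the embedded forest ones up to $o(1)$.

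Finally, by (3), with probability tending to one both flows stay in an operator norm ball whose radius does not depend on $N$. On any such ball, (2) is bounded and Lipschitz in the Frobenius norm, with constants independent of $N$. The Euler error is therefore $O(1/n)$ uniformly in $N$. Let $N\to\infty$ and then $n\to\infty$. ∎

### A.2 Growth of the spike

Take $\Sigma=I$. For forest weights $B$, put $h_\ell=H_\ell e_1$ and $F=m\cdot e_1$, so that $F=k_\ell\cdot h_\ell$ for every $\ell$. Consider gradient ascent on $F$, which does not involve $\gamma$:

$$
B_\ell'(\tau)=k_{\ell+1}h_\ell^\top,\qquad B(0)=A(0).\tag{14}
$$

Call an entry *active* if it involves only the trees rooted at $1$ and $*$, the first input coordinate, and the output. Suppose $B$ is entrywise nonnegative and differs from $B(0)$ only in active entries. Then the right side of (14) is nonnegative and supported on active entries. Picard iteration preserves both properties, so they hold along the solution. In particular all entries are nondecreasing.

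For $i\ge2$, the vector $H_\ell e_i$ therefore remains the indicator of one vertex in tree $i$. It follows that

$$
m=Fe_1,\qquad M^\ell=I+(|h_\ell|^2-1)\,e_1e_1^\top.\tag{15}
$$

Initially $F=0$ and $|h_\ell|=1$. Thus $F'=\|B'\|^2\ge|h_L|^2\ge1$. This gives $\|B'\|\le F'$, and hence $\|B-B(0)\|\le F$. The solution cannot blow up while $F$ is bounded. So $F$ reaches each $\gamma>0$ at a unique time $\tau_\gamma$, which increases strictly with $\gamma$.

Differentiating $h_\ell=B_{\ell-1}h_{\ell-1}$ gives, entrywise,

$$
h_\ell'=|h_{\ell-1}|^2k_\ell+B_{\ell-1}h_{\ell-1}'\ \ge\ k_\ell .
$$

Therefore $(|h_\ell|^2)'\ge2F>0$ for $\tau>0$, and

$$
\chi^\ell(\gamma):=|h_\ell(\tau_\gamma)|^2-1
$$

is positive and strictly increasing. It involves only two of the trees, so it does not depend on $D$.

By (15), along this curve the vector field (2) is $\gamma-F$ times the vector field (14). The forest flow is therefore $A(t)=B(\tau(t))$, where $\dot\tau=\gamma-F(\tau)$ and $\tau(0)=0$. Since $F'\ge1$,

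$$
0\le\gamma-F\le\gamma e^{-t},\qquad \|A(t)-A(0)\|\le\gamma,\qquad I\preceq M^\ell(t)\to I+\chi^\ell e_1e_1^\top.\tag{16}
$$

### A.3 Exchanging the limits

It remains to control late times, which we do by the standard Łojasiewicz length estimate. While $\Sigma\succeq I/2$ and $M^L\succeq I/2$,

$$
-\dot{\mathcal E}=\|\dot A\|^2\ge|H_Lr|^2\ge\tfrac12|r|^2\ge\tfrac12\mathcal E,\qquad\text{so}\qquad \|\dot A\|\le-3\,\frac{d}{dt}\sqrt{\mathcal E}.\tag{17}
$$

Let $K$ be a Lipschitz constant, independent of $N$, for the kernels on weights of operator norm at most $5+\gamma$. Fix $T$ with $3\gamma e^{-T}<\min(1,1/(4K))$.

As $N,P_1\to\infty$ we have $\Sigma\to I$. By Lemma 2 and (16), with probability tending to one the weights at time $T$ have operator norm at most $4+\gamma$, and

$$
M^L(T)\succeq\tfrac34I,\qquad \sqrt{\mathcal E(T)}\le\gamma e^{-T}.
$$

By (17), the path after time $T$ has length at most $3\gamma e^{-T}$ for as long as $M^L\succeq I/2$. That distance changes $M^L$ by less than $1/4$, so the condition never fails. Hence the flow converges, and

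$$
\sup_{t\ge T}\|M^\ell(t)-M^\ell(T)\|_{\rm op}\le3K\gamma e^{-T}.
$$

Combining this with Lemma 2 and (16), and letting $T\to\infty$, proves the joint limit (4).

If $N\to\infty$ first, Lemma 2 gives the forest flow with the empirical covariance. This flow is continuous in $\Sigma$ at each fixed time, and the same length estimate applies to it. So $P_1$ and $t$ may then tend to infinity in either order. ∎

## Appendix B. The Two-Stage Mean Field Limit

We prove Result 1. A neuron consists of a row of $W^0$ and its readout weight $z$. Call this vector $\theta\in\mathbb R^{D+1}$, and let $\xi\sim\mathcal N(0,I)$ be its initial value. By the chain rule, every neuron of the finite network obeys (1) exactly, with the average over neurons in place of $\mathbb E$.

**One neuron with a prescribed signal.** Prescribe a bounded signal $\Delta$ on $[0,t_2]$. Let $\psi(t;\Delta,\xi)$ be the vector of values $z\phi(h(x))$ at the training inputs and the chosen test input. The vector field has linear growth, so $|\theta(t)|\le c(1+|\xi|)$. On that ball its Lipschitz constant is at most $c(1+|\xi|)$. Grönwall's inequality gives

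$$
|\psi(t;\Delta,\xi)-\psi(t;\tilde\Delta,\xi)|\le e^{c(1+|\xi|)}\int_0^t|\Delta-\tilde\Delta|,\qquad |\psi|+|\partial_t\psi|\le c(1+|\xi|)^2.\tag{18}
$$

The constants $c$ depend on the bound for the signals but not on $N$. Both functions of $\xi$ on the right have finite expectation.

**A bound on the signal.** In stage $i$ the objective

$$
\sum_{\mu\in\mathcal T_i}\Lambda(f_i(x_\mu),y_\mu)+\frac{\lambda}{2N\gamma_i^2}\sum_{j=1}^N|\theta_j|^2
$$

is nonincreasing. Also $|\partial_f\Lambda|^2\le c\Lambda$, because $\Lambda$ is nonnegative with a Lipschitz derivative. The law of large numbers bounds the objective at time $0$, and hence bounds $\Delta$ in the first stage. The growth bound on $\theta$ then bounds the second objective at time $t_1$, and hence $\Delta$ in the second stage. So there is a deterministic $R$ such that, almost surely, $|\Delta_\mu|\le R$ for all large $N$.

**The limit.** For a continuous output path $f$, let $\Delta[f]$ be its error signal clipped to $[-R-1,R+1]$. By (18), Picard iteration gives a unique solution of

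$$
f(t)=\mathbb E\,\psi(t;\Delta[f],\xi).
$$

For large $N$ the output of the network satisfies $f^N(t)=N^{-1}\sum_j\psi(t;\Delta[f^N],\xi_j)$. Subtracting, and using (18) with the law of large numbers, we obtain

$$
|f^N(t)-f(t)|\le\varepsilon_N+c\int_0^t|f^N-f|,\qquad \varepsilon_N=\sup_t\Big|\frac1N\sum_j\psi(t;\Delta[f],\xi_j)-f(t)\Big|.
$$

The strong law at rational times, together with the derivative bound in (18), gives $\varepsilon_N\to0$ almost surely. By Grönwall's inequality, $f^N\to f$ uniformly.

The limiting signal is then bounded by $R$, so the clipping is inactive and (1) holds. Any other solution with bounded $\Delta$ coincides with this one, by (18) and Grönwall's inequality. ∎
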